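# Sharp Local Convergence Conditions for the Approximate Newton Method for Coupled Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chan's approximate Newton method solves a coupled system $G(u,t)=0$, $N(u,t)=0$ by calling a fixed point solver $S$ for the first equation. It is known to converge locally when $S$ is sufficiently contractive. We make this requirement sharp, for $C^1$ data at a regular solution and without changing the method. Let $r=\|(I+S_tS_t^T)^{-1/2}S_u\|_2$, and let $\theta$ be the angle between the tangent space of $G=0$ and the normal space of $N=0$. For $r<\cos\theta$ the convergence factor is at most $r(1-r\cos\theta)/(\cos\theta-r)$, and this bound is best possible. If $G_u$ is nonsingular, $\dim u\ge2$, and either $t$ is a scalar or $N_t=0$, we also find the exact threshold on $\|S_u\|_2$ for each individual system. For pseudo-arclength continuation with small steps, the condition $\|S_u\|_2<1/2$ is replaced by $S_uS_u^T\prec I+S_tS_t^T$. This admits every Euclidean contraction and can hold at and beyond turning points. For symmetric $S_u$ and zero step it is also necessary for linear stability.

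**Keywords:** Coupled nonlinear systems, approximate Newton method, convergence factor, continuation methods, turning points.

## 1. Introduction

This paper deals with the iterative solution of systems of the form

$$G(u,t)=0,\qquad N(u,t)=0,$$

where $z=(u,t)\in\mathbb R^n\times\mathbb R^m$, and $G$ and $N$ take values in $\mathbb R^n$ and $\mathbb R^m$. We work near a solution $z^*$ at which

$$J=\begin{pmatrix}G_u&G_t\\N_u&N_t\end{pmatrix}$$

is nonsingular. The subscripts $u,t,z$ on functions indicate derivatives, taken at $z^*$ unless an argument is shown.

Often a good solver $u\leftarrow S(u,t)$ is available for the first equation alone. The approximate Newton method of Chan [3], Algorithm ANM, turns it into a solver for the whole system at a cost of $m+1$ calls per step. Chan showed that its local convergence factor is the spectral radius $\rho(PS_u)$, where

$$P=I-S_t(N_t+N_uS_t)^{-1}N_u$$

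and the inverse is assumed to exist. His main sufficient condition [3, Theorem 3.2] is

$$\|P\|\,\|S_u\|<1.\tag{1.1}$$

For pseudo-arclength continuation with the step tending to zero, he estimated $P$ by replacing $S_t$ with the slope of the solution curve. This led to the condition $\|S_u\|_2<1/2$, and to the constant $1$ under normality assumptions [3, Theorem 4.1].

Since $P$ itself depends on $S$, condition (1.1) does not say how good a solver a given system needs. Moreover, the conditions for continuation cannot hold at a turning point, where $S_u$ has the eigenvalue $1$.

Later work has mostly changed the algorithm. Artlich and Mackens [1] and Menck [7] developed block Newton couplings in which the linearized subproblems are treated by inner iterations. Related schemes are used in multiphysics computations [6, 12]. Shroff and Keller [11] handle divergent solvers by applying Newton's method on a computed dominant invariant subspace. For one-shot iterations in linear inverse problems, which also update a parameter after a few solver steps, Bonazzoli, Haddar and Vu [2] give sufficient step size conditions. For Algorithm ANM itself, we know of no conditions better than those of [3].

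Here we leave the algorithm as it is and determine what it requires of $S$. The extra fact that we use is that $S$ fixes the whole solution manifold of $G=0$, which ties $S_t$ exactly to $S_u$.

Section 2 recalls the algorithm. In Section 3, we find its worst-case convergence factor in terms of an angle and a number $r\le\|S_u\|_2$, with no assumption that $G_u$ is nonsingular or that $S$ converges. We then embed (1.1) in a family of conditions valid in any norm. When $G_u$ is nonsingular, one member of the family has a constant independent of $S$. In the Euclidean norm this constant is optimal for every system with $n\ge2$ and either $m=1$ or $N_t=0$. In Section 4, we show that pseudo-arclength continuation with small steps works wherever $r<1$, which for a broad class of solvers includes turning points. We also show that $\rho(S_u)<1$ alone is not enough. Section 5 contains closing remarks.

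## 2. Algorithm

We assume that $G$, $N$ and $S$ are $C^1$ near $z^*$. We also assume that every solver is *consistent*: near $z^*$, $G(u,t)=0$ implies $S(u,t)=u$.

**Algorithm ANM** [3]: From $z_i=(u_i,t_i)$, obtain $z_{i+1}$ as follows.

1. Set $w=S(z_i)-u_i$.
2. Set $v=-S_t(z_i)$, or approximate its $j$-th column by $-\big(S(u_i,t_i+\epsilon_je_j)-S(z_i)\big)/\epsilon_j$.
3. Solve $\big(N_t(z_i)-N_u(z_i)v\big)d=-\big(N(z_i)+N_u(z_i)w\big)$.
4. Set $z_{i+1}=(u_i+w-vd,\ t_i+d)$.

These steps amount to

$$H_i(z_{i+1}-z_i)=-\hat C(z_i),\qquad H_i=\begin{pmatrix}I&v\\N_u(z_i)&N_t(z_i)\end{pmatrix},\qquad \hat C=\begin{pmatrix}u-S\\N\end{pmatrix}.$$

Since $\hat C(z^*)=0$, the errors satisfy

$$z_{i+1}-z^*=\Phi_i(z_i-z^*),\qquad \Phi_i=I-H_i^{-1}\int_0^1\hat C_z\big(z^*+s(z_i-z^*)\big)\,ds.\tag{2.1}$$

We shall use the notation

$$A=S_u,\qquad B=S_t,\qquad E=(I,\,-B),\qquad R=(I-A,\,-B),\qquad H=\begin{pmatrix}E\\N_z\end{pmatrix}.$$

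Let $\mathcal T=\ker G_z$ and $\mathcal N=\ker N_z$. As $J$ is nonsingular, these are complementary subspaces of dimensions $m$ and $n$. The function $u-S$ vanishes on the manifold $G=0$, whose tangent space is $\mathcal T$. Hence

$$R\tau=0\qquad\text{for all }\tau\in\mathcal T.\tag{2.2}$$

As $z_i\to z^*$ and $\epsilon_j\to0$, we have $H_i\to H$. If $H$ is nonsingular, then $\Phi_i$ tends to

$$\Phi=I-H^{-1}\begin{pmatrix}R\\N_z\end{pmatrix}=H^{-1}\begin{pmatrix}A&0\\0&0\end{pmatrix}.\tag{2.3}$$

Thus $\xi'=\Phi\xi$ is characterized by

$$E\xi'=(A,0)\,\xi,\qquad \xi'\in\mathcal N.\tag{2.4}$$

The range of $\Phi$ lies in $\mathcal N$, so $\rho(\Phi)=\rho(\Phi|_{\mathcal N})$. Block elimination gives $\rho(\Phi)=\rho(PS_u)$.

## 3. Convergence

We call Algorithm ANM *stable* if $H$ is nonsingular and $\rho(\Phi)<1$. The following lemma restates [3, Theorem 3.1] with the finite differences retained. Its proof is the usual one for Ostrowski's theorem [9].

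**Lemma 3.1.** *Suppose that Algorithm ANM is stable and $\rho(\Phi)<\lambda<1$. If the starting point is close enough to $z^*$ and the $|\epsilon_j|$ are small enough, then the algorithm is well defined, and in a suitable norm each step multiplies the error by at most $\lambda$.*

*If it is not stable and $S,N$ are affine, then either it is undefined or it fails to converge to $z^*$ from starting points arbitrarily near $z^*$.*

*Proof.* Choose a norm with $\|\Phi\|<\lambda$ and apply (2.1) inductively. In the affine case $H_i=H$ and $\Phi_i=\Phi$. ∎

We measure the solver and the coupling by

$$r=\|(I+BB^T)^{-1/2}A\|_2,\qquad \sin\theta=\max\{\xi^T\tau:\ \xi\in\mathcal N,\ \tau\in\mathcal T,\ \|\xi\|_2=\|\tau\|_2=1\}.$$

Here $0\le\theta<\pi/2$ is the largest principal angle between $\mathcal T$ and the row space of $N_z$. It does not depend on $S$. Clearly $r\le\|S_u\|_2$. Our main result is the following.

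**Theorem 3.1.** *If $r<\cos\theta$, then $H$ is nonsingular and*

$$\rho(\Phi)\le\|\Phi|_{\mathcal N}\|_2\le\frac{r(1-r\cos\theta)}{\cos\theta-r}.\tag{3.1}$$

*In particular, Algorithm ANM is stable if*

$$r<\frac{\cos\theta}{1+\sin\theta}.\tag{3.2}$$

*Both statements are sharp. Let $n,m\ge1$, $0\le\theta<\pi/2$ and $0\le r<\cos\theta$, with $r\ne\cos\theta/(1+\sin\theta)$. Then there are linear $G,N,S$ with these values of $r$ and $\theta$ for which equality holds throughout (3.1).*

*Proof.* Write $c=\cos\theta$ and $\sigma=\sin\theta$. Define the square matrix

$$Z=E^T(EE^T)^{-1}(A,0).$$

Since $EE^T=I+BB^T$, we have $\|Z\|_2=r<1$. Also $EZ=(A,0)$, so $E(I-Z)=R$. By (2.2), the nonsingular matrix $I-Z$ maps $\mathcal T$ into $\ker E$. Both spaces have dimension $m$, and therefore

$$\ker E=(I-Z)\mathcal T.$$

Let $\xi\in\mathcal N$, and let $\xi'$ be any vector satisfying (2.4). Then $\xi'-Z\xi\in\ker E$, so there is a $\tau\in\mathcal T$ with

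$$\xi'-\tau=Z(\xi-\tau).$$

Put $x=\|\xi\|_2$, $y=\|\xi'\|_2$ and $s=\|\tau\|_2$. The definition of $\theta$ gives

$$y^2-2\sigma ys+s^2\le\|\xi'-\tau\|_2^2\le r^2\|\xi-\tau\|_2^2\le r^2(x^2+2\sigma xs+s^2),$$

that is,

$$(1-r^2)s^2-2\sigma(y+r^2x)s+(y^2-r^2x^2)\le0.$$

This quadratic in $s$ has a positive leading coefficient, so its discriminant is nonnegative. Hence

$$
\begin{aligned}
0&\ge(1-r^2)(y^2-r^2x^2)-\sigma^2(y+r^2x)^2\\
&=\big[(c-r)y-r(1-rc)x\big]\big[(c+r)y+r(1+rc)x\big].
\end{aligned}
$$

The second factor is positive when $y>0$. In all cases, therefore,

$$(c-r)y\le r(1-rc)x.$$

Taking $\xi=0$ shows that $H\xi'=0$ forces $\xi'=0$, so $H$ is nonsingular. Taking general $\xi\in\mathcal N$ gives (3.1). For $r<c$, the bound in (3.1) is below $1$ exactly when

$$\Delta=(1+r^2)c-2r$$

is positive. The roots of $\Delta$ as a polynomial in $r$ are $c/(1+\sigma)\le c$ and $(1+\sigma)/c\ge1$. This proves that (3.2) implies stability.

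For sharpness, first let $n=m=1$. The hypotheses give $\Delta\ne0$ and $p=1-2rc+r^2>0$. Take

$$S=au+bt,\qquad G=u-S,\qquad N=r\sigma u+(1-rc)t,$$

where

$$a=-\frac{rp}{\Delta},\qquad b=\frac{(1-r^2)\sigma}{\Delta}.$$

Expanding with $\sigma^2=1-c^2$, we find

$$1+b^2=\frac{p^2}{\Delta^2},\qquad 1-a=\frac{(1-r^2)(c-r)}{\Delta},\qquad N_t+N_ub=\frac{(c-r)p}{\Delta}.$$

The first identity gives $|a|/\sqrt{1+b^2}=r$. By the second, $\mathcal T$ is spanned by $(\sigma,c-r)$. This vector and $N_z=(r\sigma,1-rc)$ both have squared length $p$, and their inner product is $cp$. Thus $J$ is nonsingular and the angle is $\theta$. By the third identity, $\Phi$ has the eigenvalue

$$\frac{aN_t}{N_t+N_ub}=-\frac{r(1-rc)}{c-r}.$$

For larger $n$ and $m$, append the equations $u_j=0$, with zero as the corresponding components of $S$, and the constraints $t_j=0$. This changes none of $r$, $\theta$ and $\rho(\Phi)$. ∎

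Theorem 3.1 describes the worst case over all systems with a given angle. We now turn to a single system, and allow an arbitrary norm on $\mathbb C^n$. This includes the norms on $\mathbb R^n$, since the extension $\|x+iy\|=\max_\varphi\|x\cos\varphi-y\sin\varphi\|$ preserves the induced norms of real matrices.

Let $Y$ be any real $n\times m$ matrix, put $Y^+=B+AY$, and suppose that $N_t+N_uY^+$ is nonsingular. Define

$$L=(N_t+N_uY^+)^{-1}N_u,\qquad M_Y(\omega)=YL+\omega(I-Y^+L),\qquad \gamma(Y)=\max_{|\omega|=1}\|M_Y(\omega)\|.$$

**Lemma 3.2.** *The matrix $H$ is nonsingular iff $\det(I-AM_Y(0))\neq0$. In that case the nonzero eigenvalues of $\Phi$ are the reciprocals of the zeros of $\det(I-AM_Y(\omega))$. Hence Algorithm ANM is stable iff this determinant has no zero with $|\omega|\le1$.*

*Proof.* Since $(I-\omega A)Y^+-B=A(Y-\omega Y^+)$, we have

$$\begin{pmatrix}I-\omega A&-B\\N_u&N_t\end{pmatrix}\begin{pmatrix}I&Y^+\\0&I\end{pmatrix}=\begin{pmatrix}I-\omega A&A(Y-\omega Y^+)\\N_u&N_t+N_uY^+\end{pmatrix}.$$

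Eliminating with the lower right block shows that the right side has determinant

$$\det(N_t+N_uY^+)\,\det(I-AM_Y(\omega)).$$

The first factor on the left is $H$ when $\omega=0$. If $H$ is nonsingular, it equals $H(I-\omega\Phi)$ for all $\omega$. ∎

The next step is a small gain argument, of the kind used for stability radii by Hinrichsen and Pritchard [4].

**Theorem 3.2.** *If $\gamma(Y)\|S_u\|<1$ for some such $Y$ and some induced norm, then Algorithm ANM is stable and $\rho(\Phi)\le\gamma(Y)\|S_u\|$.*

*Proof.* The functions $\omega\mapsto\|M_Y(\omega)\|$ and $\eta\mapsto\|\eta YL+I-Y^+L\|$ are convex and bounded by $\gamma(Y)$ on the unit circle. They are therefore bounded by $\gamma(Y)$ on the unit disc. Taking $\eta=1/\omega$ when $|\omega|>1$, we obtain

$$\|M_Y(\omega)\|\le\gamma(Y)\max(1,|\omega|).$$

So $I-AM_Y(\omega)$ is nonsingular whenever $|\omega|\,\gamma(Y)\|A\|<1$. Now apply Lemma 3.2. ∎

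For $Y=0$ we have $M_Y(\omega)=\omega P$, and Theorem 3.2 reduces to (1.1).

When $G_u$ is nonsingular we may instead take $Y=T=-G_u^{-1}G_t$. By (2.2), $B=(I-A)T$, so $T^+=T$. The matrix $N_t+N_uT$ is nonsingular, being a Schur complement of $J$. For this choice we drop the argument $Y$ and obtain

$$K=T(N_t+N_uT)^{-1}N_u,\qquad M(\omega)=K+\omega(I-K),\qquad \gamma=\max_{|\omega|=1}\|M(\omega)\|.$$

*These quantities depend only on $G$ and $N$.* In particular, they do not change if, as proposed in [3], $S$ is replaced by the solver $\hat S$ consisting of $k$ applications of $S$ with $t$ fixed. Note also that every real matrix $A$ occurs as $S_u$ for a consistent solver, namely

$$S(u,t)=u-(I-A)G_u(z^*)^{-1}G(u,t).\tag{3.3}$$

**Theorem 3.3.** *Let $G_u$ be nonsingular and $n\ge2$, and suppose that $m=1$ or $N_t=0$. In the Euclidean norm, $\gamma=\|I-2K\|_2$. For $m=1$,*

$$\gamma=\|K\|_2+\sqrt{\|K\|_2^2-2\operatorname{tr}K+1}.\tag{3.4}$$

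*Given $0\le q<1$ and $k\ge1$, Algorithm ANM with $\hat S$ is stable for every solver satisfying $\|S_u\|_2\le q$ if and only if*

$$\gamma q^k<1.$$

*Proof.* Let $m=1$. Then $K$ has rank at most one, so in a suitable orthonormal basis

$$K=\begin{pmatrix}\kappa&\nu\\0&0\end{pmatrix}\oplus0,\qquad M(\omega)=\begin{pmatrix}\kappa+\omega(1-\kappa)&(1-\omega)\nu\\0&\omega\end{pmatrix}\oplus\omega I.$$

Here $\kappa=\operatorname{tr}K$ and $\kappa^2+\nu^2=\|K\|_2^2$. For $|\omega|=1$ put $h=|1-\omega|^2/4\in[0,1]$. Then $|\kappa+\omega(1-\kappa)|^2=1-4h\kappa(1-\kappa)$, and the squared singular values of the $2\times2$ block are the roots of

$$f_h(x)=(x-1)^2+4h\big[\kappa(1-\kappa)(x-1)-\nu^2x\big].$$

If $f_h(x)=0$ with $x>1$, the bracket is negative. Then $f_1(x)\le0$, so $f_1$ has a root at least as large as $x$. The value $h=1$ corresponds to $\omega=-1$, where the larger singular value of the block is

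$$\sqrt{\kappa^2+\nu^2}+\sqrt{(1-\kappa)^2+\nu^2}\ge1.$$

This proves (3.4) and $\gamma=\|M(-1)\|_2=\|I-2K\|_2$.

Next let $N_t=0$, so that $K$ is a projector of rank $m$. If $K=I$, then $\gamma=1=\|I-2K\|_2$. Otherwise let $\chi<1$ be the cosine of the smallest angle between the range and the kernel of $K$. For complex vectors $a$ in the range and $b$ in the kernel, $M(\omega)(a+b)=a+\omega b$. For $|\omega|=1$,

$$\|a+\omega b\|_2^2\le(1+\chi)\big(\|a\|_2^2+\|b\|_2^2\big)\le\frac{1+\chi}{1-\chi}\,\|a+b\|_2^2.$$

Equality holds for $\omega=-1$ and real unit vectors with $a^Tb=-\chi$. So again $\gamma=\|M(-1)\|_2$.

The solver $\hat S$ is consistent and $\hat S_u=A^k$. Thus $\gamma q^k<1$ implies stability by Theorem 3.2.

Conversely, suppose that $\gamma q^k\ge1$. Choose real unit vectors with $M(-1)x=\gamma y$. Choose a rotation $O$, in a plane containing $x$ and $y$, with $O^ky=x$. The matrix $A=\gamma^{-1/k}O$ has norm at most $q$ and satisfies $A^kM(-1)x=x$. By Lemma 3.2, stability fails for the $\hat S$ built from (3.3). ∎

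Theorem 3.3 also shows that, for $\theta>0$, the threshold in (3.2) cannot be raised even if $r$ is replaced by $\|S_u\|_2$. Take $m=1$ and $N_t=0$, and let $N_u^T$ make an angle $\alpha\in(0,\theta)$ with $T$. Choose the length of $T$ so that

$$\cos\theta=\frac{\|T\|_2\cos\alpha}{\sqrt{1+\|T\|_2^2}}.$$

Then (3.4) gives $1/\gamma=\cos\alpha/(1+\sin\alpha)$, and $\alpha$ may be arbitrarily close to $\theta$.

Finally, for all $n$ and $m$, we identify the systems that accept every contraction.

**Theorem 3.4.** *Let $G_u$ be nonsingular. Algorithm ANM is stable for every solver with $\|S_u\|_2<1$ iff $K$ is symmetric with eigenvalues in $[0,1]$. In that case $\rho(\Phi)\le\|S_u\|_2$ for all these solvers.*

*Proof.* If $K$ has the stated form and $|\omega|=1$, then $M(\omega)$ is normal with eigenvalues in the closed unit disc. Hence $\gamma=1$ and Theorem 3.2 applies.

Now assume stability for all contractions. Put $\beta=\|2K-I\|_2$, and suppose that $\beta>1$. Choose real unit vectors with $M(-1)x=\beta y$. The contraction $A=xy^T/\beta$ satisfies $AM(-1)x=x$, contrary to Lemma 3.2. Thus $\|2K-I\|_2\le1$, and it remains to prove symmetry.

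If $K$ is not symmetric, there is an $n\times2$ matrix $U$ with orthonormal columns such that $X=U^T(I-K)U$ has $h=X_{21}-X_{12}\ne0$. Take

$$A=q\,Ue^{\varphi\Omega}U^T,\qquad \Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$

with $q>0$ and $\varphi$ real. Then $\|A\|_2=q$ and

$$\det(I-AM(\omega))=\det\big(I-qe^{\varphi\Omega}(I+(\omega-1)X)\big).$$

Set $q=1$ and $\omega=1+\varphi s$, and divide by $\varphi^2$. As $\varphi\to0$, the result tends, locally uniformly in $s\in\mathbb C$, to

$$\det(\Omega+sX)=s^2\det X+hs+1.$$

Because $h\ne0$, this polynomial has a root $s_0$ with $\operatorname{Re}s_0\ne0$. Take $\varphi$ small and of sign opposite to $\operatorname{Re}s_0$. Hurwitz's theorem gives an isolated zero $s$ near $s_0$, and for this zero $|1+\varphi s|<1$. A zero with $|\omega|<1$ persists when $q$ is decreased slightly below $1$. This contradicts Lemma 3.2. ∎

## 4. Arclength Continuation

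Let $m=1$, and let $z^0$ be a known point on a regular solution curve of $G=0$, with unit tangent $\dot z^0=(\dot u^0,\dot t^0)$. The two conditions considered in [3] are those of Keller [5] and Rheinboldt [10]:

$$N^1=(\dot z^0)^T(z-z^0)-\delta s,\qquad N^2=e_j^T(z-z^0)-\delta s.$$

For $N^1$, $\theta$ is the angle between the tangent lines at $z^0$ and $z^*$. Theorem 3.1 therefore applies to steps of finite length. For example, a solver with $\|S_u\|_2\le1/2$ is stable as long as $\theta<\arccos(4/5)\approx36.9^\circ$.

At $\delta s=0$ we have $\theta=0$, and (3.2) becomes $r<1$. Equivalently,

$$S_uS_u^T\prec I+S_tS_t^T,\tag{4.1}$$

where $\prec$ means that the difference is positive definite. In this case there is a converse, valid for every $m$. It rests on the energy identity familiar from the Householder–John theorem for matrix splittings (see [8]).

**Theorem 4.1.** *Let $\theta=0$.*

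1. *Condition (4.1) holds iff $H$ is nonsingular and $\|\Phi|_{\mathcal N}\|_2<1$. In that case $\|\Phi|_{\mathcal N}\|_2\le r$.*
2. *If $S_u$ is symmetric, then Algorithm ANM is stable iff (4.1) holds.*

*Proof.* Everything claimed to follow from (4.1) is given by Theorem 3.1. In both converse statements the hypothesis implies stability, so assume that the algorithm is stable.

By (2.3), $R$ consists of the first $n$ rows of the nonsingular matrix $H(I-\Phi)$. So $R$ has rank $n$, and $\ker R=\mathcal T$ by (2.2). Hence $\mathcal N=\mathcal T^\perp$ is the range of $R^T$. Put

$$Q=RR^T,\qquad V=ER^T=I-A^T+BB^T.$$

The matrix $Q$ is positive definite. The matrix $V$ is nonsingular, because $Vy=0$ implies $HR^Ty=0$. Since $(A,0)=E-R$, (2.4) gives

$$\Phi R^Ty=R^T(y-x),\qquad x=V^{-1}Qy.$$

It follows that

$$\|R^Ty\|_2^2-\|\Phi R^Ty\|_2^2=x^T(V+V^T-Q)x=x^T(I+BB^T-AA^T)x.$$

The map $y\mapsto x$ is a bijection of $\mathbb R^n$. Thus $\|\Phi|_{\mathcal N}\|_2<1$ implies (4.1), which proves part 1.

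If $A$ is symmetric, then so is $V$, and so is $R\Phi R^T=Q-QV^{-1}Q$. Hence $\Phi|_{\mathcal N}$ is self-adjoint and its norm equals $\rho(\Phi)<1$. Part 1 now gives (4.1). ∎

At a turning point the tangent has the form $(\dot u,0)$, and (2.2) gives $S_u\dot u=\dot u$. No consistent solver is contractive there, in any norm. Condition (4.1) can hold nevertheless.

**Lemma 4.1.** *Suppose that $R$ has rank $n$, and that $\|A^Ty\|_2<\|y\|_2$ whenever $A^Ty\ne y$. Then (4.1) holds.*

*Proof.* For $y\neq0$, consider $\|y\|_2^2+\|B^Ty\|_2^2-\|A^Ty\|_2^2$. If $A^Ty\ne y$, this is positive by hypothesis. If $A^Ty=y$, it equals $\|R^Ty\|_2^2>0$. ∎

The rank hypothesis holds for every solver $S=u-W(z)G(z)$ with $W$ continuous and nonsingular, since then $R=WG_z$. The second hypothesis holds if $S_u$ is normal and each eigenvalue either equals $1$ or has modulus below $1$. By strict convexity of the Euclidean ball, it also holds for damped solvers with $S_u=(1-\alpha)I+\alpha A_0$, where $\|A_0\|_2\le1$ and $0<\alpha<1$.

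Since (4.1) is an open condition, it then persists for some distance past the turning point. For instance, let $G=u^2-t$ and $S=u-G/2$, with a turning point at $u=0$. The solver is contractive only for $0<u<2$, whereas (4.1) holds for $|u-1|<\sqrt5/2$.

We next show that a single step length serves along a whole arc.

**Theorem 4.2.** *Let $\Gamma$ be a compact arc of solutions of $G=0$ on which $G_z$ has rank $n$. Let $G$ and $S$ be $C^1$, and $S$ consistent, near $\Gamma$. Suppose that (4.1) holds on $\Gamma$, and let $\max_\Gamma r<\lambda<1$.*

*Then there is a $\delta>0$ with the following property. For every $z^0\in\Gamma$, $|\delta s|\le\delta$ and $|\epsilon_1|\le\delta$, Algorithm ANM for $N^1$, started at $z^0+\delta s\,\dot z^0$, is well defined and converges to a solution $z^*$ of $G=0$, $N^1=0$. At every step,*

$$\|z_{i+1}-z^*\|_2\le\lambda\|z_i-z^*\|_2.$$

*Proof.* By compactness it suffices to treat points $z^0$ near a fixed $\bar z\in\Gamma$. Reversing the signs of both $\dot z^0$ and $\delta s$ does not affect the iterates, so we may take $\dot z^0$ continuous in $z^0$. The implicit function theorem gives a solution $z^*$ that tends to $\bar z$ as $(z^0,\delta s)\to(\bar z,0)$.

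Let $\bar\Phi$ and $\bar{\mathcal N}$ belong to the problem with $z^0=\bar z$ and $\delta s=0$. By Theorem 4.1, $\|\bar\Phi|_{\bar{\mathcal N}}\|_2<\lambda$. Let the four quantities

$$\|z^0-\bar z\|_2,\qquad|\delta s|,\qquad|\epsilon_1|,\qquad\|z_i-z^*\|_2$$

tend to zero. Then $H_i$ is eventually nonsingular, the matrix $\Phi_i$ in (2.1) tends to $\bar\Phi$, and the orthogonal projector onto $\mathcal N=(\dot z^0)^\perp$ tends to that onto $\bar{\mathcal N}$. So there is an $\eta>0$ such that $\|\Phi_i|_{\mathcal N}\|_2\le\lambda$ whenever all four are at most $\eta$.

Tightening the bounds on the first two quantities places the starting point within $\eta$ of $z^*$. Since $N^1$ is affine, the starting point and all later iterates satisfy $N^1=0$. All errors therefore lie in $\mathcal N$, and the result follows from (2.1) by induction. ∎

In particular, $\|S_u\|_2<1$ on $\Gamma$ is sufficient, with no normality assumption. Since $r\le\|S_u\|_2$, the factor $\lambda$ can then be any number between $\max_\Gamma\|S_u\|_2$ and $1$.

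Away from turning points, and for $n\ge2$, Theorem 3.3 gives the exact threshold for each particular step. If $\dot z=(\dot u,\dot t)$ is the unit tangent at $z^*$, one substitutes into (3.4)

$$K=\frac{\dot u\,(\dot u^0)^T}{\dot z^T\dot z^0}\quad\text{for }N^1,\qquad K=\frac{\dot u\,e_j^T}{\dot u_j}\quad\text{for }N^2\text{ with }j\le n.$$

For $N^2$ this yields

$$\gamma=\frac{\|\dot u\|_2+\sqrt{\|\dot u\|_2^2-\dot u_j^2}}{|\dot u_j|}.$$

Here $j$ is fixed independently of the solver, whereas in [3, Theorem 4.2] it is selected from $v$.

Theorem 3.4 also takes a simple form. If $T\ne0$, then $K$ is symmetric with eigenvalues in $[0,1]$ exactly when $N_u=\alpha T^T$ with $\alpha N_t\ge0$. Thus, up to sign, $N_z$ must be the tangent with nonnegative weights on its $u$ and $t$ parts. In this sense, weighted pseudo-arclength conditions are the only ones that accept every Euclidean contraction.

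One may ask whether mere convergence of $S$ is enough for $N^1$. It is not. Let $n=10$ and

$$T=(2,1,\dots,1)^T,\qquad x=(-1,1,\dots,1)^T,\qquad G=u-Tt,\qquad A=\tfrac25\,xe_1^T,$$

with $S$ given by (3.3). The solution curve is a line, so $K=TT^T/14$ for every $\delta s$. Since $e_1^TKx=1$ and $e_1^Tx=-1$,

$$\det(I-AM(\omega))=1-\tfrac25(1-2\omega)=\frac{3+4\omega}{5}.$$

By Lemma 3.2, $\Phi$ has the eigenvalue $-4/3$, although $\rho(S_u)=\|S_u\|_\infty=2/5$. The example also shows that the maximum norm condition $\|S_u\|_\infty<1/2$, stated in Theorem 4.1 of the report [3], is not sufficient in general.

## 5. Concluding Remarks

The worst-case local convergence factor of Algorithm ANM is governed by the two numbers $r$ and $\theta$ through the sharp bound (3.1). Because $r$ takes account of how the solver responds to $t$, the bound also covers solvers that diverge when $t$ is held fixed. For pseudo-arclength continuation with small steps, every Euclidean contraction is admissible, and the solvers of Lemma 4.1 pass through turning points with no additional inner iterations or deflation. In the cases covered by Theorem 3.3, the number of repetitions of $S$ needed in the worst case is known exactly.

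All of these results are local. For $m>1$ and $N_t\ne0$, the condition $\gamma\|S_u\|_2<1$ remains sufficient, but we have not shown it to be optimal for each individual system. For nonsymmetric $S_u$ and $\theta=0$, condition (4.1) characterizes strict decrease of the linearized Euclidean error, and we do not claim that it is necessary for convergence.
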